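\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Generic AKKT-Regularity in Continuous-Time Nonlinear Programming and the Exact Integrability of the Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AKKT-regularity guarantees that the asymptotic Karush-Kuhn-Tucker (AKKT) solutions of a continuous-time program have bounded multipliers. We ask how much of this property a typical constraint system has. Boundedness is not typical: even square integrability can fail under all small smooth perturbations of a polynomial problem. We determine what holds instead. Consider $n$ variables, $p$ equalities and any number of inequalities, measurable in time and with $\alpha$-H\"older gradients. Put $d=n-\max\{p,1\}$ and $\beta=2-d(1-\alpha)/\alpha$. If $\beta>0$, then after almost every time-independent affine perturbation of the constraints, every AKKT solution for every Lipschitzian objective has a multiplier in $L^s$ for all $s<\beta$. More precisely, a nondecreasing function $\Phi$ of the norm of the multiplier is generically integrable if and only if $\int_1^\infty\Phi(\tau)\tau^{-1-\beta}\dif\tau<\infty$. If $\beta<0$, AKKT solutions without any multiplier can survive all small affine perturbations. In contrast, for inequality constraints and a linear objective, local optimal solutions have generic exponent $2$ without any H\"older assumption.
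\end{abstract}

\section{Introduction}

Continuous-time programming originates in Bellman's work on bottleneck processes \cite{Bellman}. Its Karush-Kuhn-Tucker (KKT) conditions are customarily stated with essentially bounded multipliers. They have been obtained under full rank, Mangasarian-Fromovitz and constant rank conditions \cite{M19,M20,M21}.

Sequential optimality conditions need no such hypothesis. They were developed for nonlinear programming in \cite{AHM}, and the weakest constraint qualification under which they imply the KKT conditions was found in \cite{AMRS} and carried to Banach spaces in \cite{BKMW}. In continuous time, do Monte, Moreira and de Oliveira \cite{MMO} introduced pointwise asymptotic KKT (pw-AKKT) solutions and an augmented Lagrangian method that produces them. Moreira, do Monte and de Oliveira \cite{Source} then defined AKKT-regularity. They showed that it holds exactly when, for every objective, the pw-AKKT conditions imply the existence of bounded multipliers.

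In finite dimensions, one reason for accepting a constraint qualification is that it holds for almost all problems. Spingarn and Rockafellar \cite{SR} proved this for linear independence of the active gradients, using Sard's theorem and an order of differentiability that grows with the dimension; see also \cite{BHP}. Some smoothness is needed even if linear terms are perturbed: Buczolich \cite{Buc} constructed a $C^1$ function of two variables whose set of tangent planes has nonempty interior. For problems with a parameter, linear independence at almost every parameter value is typical \cite{JHHZ}, and the degeneracies of generic smooth families have been classified in \cite{JJT,HHT}. A continuous-time program is such a family, with two differences. Its dependence on time is only measurable, and what matters is the size of the multiplier as a function of time.

In this paper we ask which form of AKKT-regularity is generic. To our knowledge, this question has not been considered. We perturb the constraints by time-independent affine maps and characterize the integrability that results. For Lipschitz gradients, the multipliers lie in $L^s$ for all $s<2$, in every dimension, and need not lie in $L^2$. For $\alpha$-H\"older gradients, the number $2$ is replaced by an explicit exponent $\beta$, which is again exact.

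The upper bound comes from a covering argument in the spirit of Yomdin's estimates for near-critical values \cite{Yom}. For random polynomial systems, tail bounds for the condition number at the zeros go back to Shub and Smale \cite{SS}. The lower bound comes from a lacunary series in which time supplies the random coefficients, analyzed by the classical second moment method \cite{Kah}.

The paper is organized as follows. Section \ref{Prel} contains the preliminaries. Generic regularity is proved in Section \ref{Gen}, and its sharpness in Section \ref{Sharp}. Section \ref{Opt} shows that local optimal solutions can behave strictly better than pw-AKKT solutions. The last section lists the cases left open.

\section{Preliminaries}\label{Prel}

Let $\phi:\R^n\times[0,T]\to\R$ and $H=(h,g):\R^n\times[0,T]\to\R^p\times\R^m$, where $p\le n$ and $p+m\ge1$. For $\xi=(A,b)\in\Xi:=\R^{(p+m)\times n}\times\R^{p+m}$, put
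$$H^\xi(x,t)=(h^\xi,g^\xi)(x,t):=H(x,t)+Ax+b.$$
We consider the problems
$$
\begin{array}{ll}
\text{minimize}&\displaystyle\int_0^T\phi(x(t),t)\dif t\\[2mm]
\text{subject to}&h^\xi(x(t),t)=0,\quad g^\xi(x(t),t)\le0\quad\text{a.e. }t\in[0,T],\\
&x\in L^\infty([0,T];\R^n).
\end{array}
\eqno{(\mathrm{CTP}_\xi)}
$$
We write $\Omega_\xi(t)=\{x\in\R^n:h^\xi(x,t)=0,\ g^\xi(x,t)\le0\}$. Local optimality refers to the norm of $L^\infty$. The Euclidean norm of a vector or matrix is $\|\cdot\|$, the Lebesgue measure of a set $E$ is $|E|$, and $a^\pm=\max\{\pm a,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The assumptions are the following. In each, $R>0$ is arbitrary and $\|x\|,\|x'\|\le R$. After changing the data for a null set of times, we may suppose that they hold for every $t$.
\begin{itemize}
\item[(H1)] $\phi$ is measurable in $t$ and $C^1$ in $x$, $\phi(0,\cdot)$ is integrable, and $\|\nabla_x\phi(x,t)\|\le k_R(t)$ for an integrable function $k_R$.
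\item[(H2)] $H$ is measurable in $t$ and $C^1$ in $x$, and $\|H(x,t)\|+\|\nabla_xH(x,t)\|\le K_R$ for a constant $K_R$.
\item[(H3)] $\|\nabla_xH(x,t)-\nabla_xH(x',t)\|\le K_R\|x-x'\|^\alpha$, where $0<\alpha\le1$ is fixed.
\end{itemize}
An objective is called \emph{Lipschitzian} if (H1) holds with constant functions $k_R$. Throughout,
\begin{equation}\label{beta}
d:=n-\max\{p,1\},\qquad \beta:=2-d\,\frac{1-\alpha}{\alpha}.
\end{equation}

In the rest of this section $\xi$ is fixed and omitted. For $\lambda=(u,v)\in\R^p\times\R^m$, the Lagrangian is $L(x,\lambda,t)=\phi(x,t)+\lambda\cdot H(x,t)$.

\begin{definition}
A \emph{multiplier} of a feasible solution $\bar x$ is a measurable function $\lambda=(u,v):[0,T]\to\R^p\times\R^m$ such that, for almost every $t$ and all $j$,
$$\nabla_xL(\bar x(t),\lambda(t),t)=0,\qquad v_j(t)\ge0,\qquad v_j(t)g_j(\bar x(t),t)=0.$$
\end{definition}

\begin{definition}[\cite{MMO,Source}]
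A feasible solution $\bar x$ is a \emph{pw-AKKT solution} if there are essentially bounded functions $x^k$ and $\lambda^k=(u^k,v^k)$ such that $\{x^k\}$ is bounded in $L^\infty$, $v^k\ge0$,
$$x^k(t)\to\bar x(t)\quad\text{and}\quad v_j^k(t)g_j^-(x^k(t),t)\to0\quad\text{a.e., for all }j,$$
and $\nabla_xL(x^k(\cdot),\lambda^k(\cdot),\cdot)\rightharpoonup0$ weakly in $L^1$.
\end{definition}

In \cite{Source} the $x^k$ are confined to a ball of prescribed radius about $\bar x$. Our results hold for any choice of that radius, since the sequences we construct converge uniformly.

We use the measurable projection and selection theorems \cite[Chapter III]{CV} in the following form. If a set belongs to the product of the Lebesgue $\sigma$-algebra of one Euclidean space and the Borel $\sigma$-algebra of another, then its projection on the first space is Lebesgue measurable, and the set contains the graph of a measurable function defined on that projection.

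For a nonempty index set $S$, let $H_S$ be the corresponding subvector of $H$. For a matrix $D$, put $\sigma(D)=\min_{\|\lambda\|=1}\|D^\top\lambda\|$. This is a $1$-Lipschitz function of $D$, positive exactly when the rows of $D$ are linearly independent. The first lemma shows that linear independence, with no uniformity in time, yields a multiplier.

\begin{lemma}\label{LICQ}
Assume (H1) and (H2), and let $\bar x$ be a pw-AKKT solution. Put $S(t)=\{i:H_i(\bar x(t),t)=0\}$ and $D(t)=\nabla_xH_{S(t)}(\bar x(t),t)$, with $\sigma(D(t))=\infty$ if $S(t)=\emptyset$. If $\sigma(D(t))>0$ a.e., then $\bar x$ has a unique multiplier, and
$$\|\lambda(t)\|\le\|\nabla_x\phi(\bar x(t),t)\|/\sigma(D(t))\quad\text{a.e.}$$
\end{lemma}
\begin{proof}
Put $\psi^k=\nabla_xH(x^k,\cdot)^\top\lambda^k$ and $\psi=-\nabla_x\phi(\bar x,\cdot)$. Since $\nabla_x\phi(x^k,\cdot)\to-\psi$ in $L^1$ by dominated convergence, we have $\psi^k\rightharpoonup\psi$. In particular, $\{\psi^k\}$ is bounded in $L^1$.

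By Egorov's theorem, $[0,T]$ is, up to a null set, a countable union of measurable sets $E$ with the following properties. On $E$ the set $S(t)=S$ is constant. For some $\eta>0$, one has $\sigma(D)\ge\eta$ and $H_i(\bar x,\cdot)\le-\eta$ for $i\notin S$. Finally, $H(x^k,\cdot)$, $\nabla_xH(x^k,\cdot)$ and $v_j^kg_j^-(x^k,\cdot)$ converge uniformly.

On such a set, $\lambda_i^k\to0$ uniformly for $i\notin S$. If $S=\emptyset$, this gives $\psi=0$ on $E$. Otherwise $\frac\eta2\|\lambda_S^k\|\le\|\psi^k\|+1$ for large $k$. Hence $\{\lambda^k_S\}$ is bounded in $L^1(E)$, so that $D^\top\lambda_S^k-\psi^k\to0$ in $L^1(E)$. Multiplication by the bounded matrix function $(DD^\top)^{-1}D$ gives
$$\lambda_S^k\rightharpoonup\lambda_S:=(DD^\top)^{-1}D\psi\quad\text{in }L^1(E).$$
Therefore $D^\top\lambda_S=\psi$, and the sign conditions pass to the weak limit. Setting the other components equal to zero yields a multiplier. Uniqueness and the estimate follow from $D^\top\lambda_S=\psi$.
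\end{proof}

The second lemma supplies pw-AKKT solutions. Its proof is the usual penalty argument, as in \cite{AHM}.

\begin{lemma}\label{Limits}
Assume (H1) and (H2), and let $\bar x$ be feasible. Suppose that, for almost every $t$, the point $\bar x(t)$ is a limit of local minimizers of $\phi(\cdot,t)$ on $\Omega(t)$. Then $\bar x$ is a pw-AKKT solution.
\end{lemma}
\begin{proof}
Fix $t$ and a local minimizer $x^*$. On a sufficiently small closed ball about $x^*$, minimize
$$\phi(x,t)+\|x-x^*\|^2+\tfrac\rho2\big(\|h(x,t)\|^2+\|g^+(x,t)\|^2\big).$$
As $\rho\to\infty$ the minimizers tend to $x^*$. With $\lambda=\rho\,(h,g^+)(x,t)$, they eventually satisfy $\nabla_xL=-2(x-x^*)$. Thus, for each $k$ and almost every $t$, there is a pair $(x,\lambda)$ with
$$\|x-\bar x(t)\|<1/k,\quad\|\nabla_xL(x,\lambda,t)\|<1/k,\quad v\ge0,\quad v_jg_j^-(x,t)=0\ \text{ for all }j.$$
Select such a pair $(x^k(t),\lambda^k(t))$ measurably. The function $\lambda^k$ is bounded outside a set of measure at most $1/k$, and we replace it by zero on that set. By (H1), the resulting gradients $\nabla_xL$ tend to zero in $L^1$.
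\end{proof}

\section{A generic constraint qualification}\label{Gen}

We begin by showing that bounded multipliers cannot be recovered by a small perturbation. The mechanism is the birth of a component of the feasible set, which is known in parametric optimization as a point of Type 4 \cite{JJT}. Below, $e_1$ is the first coordinate vector.

\begin{example}\label{Fold}
Let $T=1$, $y\in\R^N$ and
$$f(y,t)=\big(\|y\|^2+\tfrac12-t\big)\big(\|y-4e_1\|^2-1\big).$$
Let $F$ be any $C^2$ function that is positive for $\|y\|\ge6$ and sufficiently close to $f$ in $C^2(\{\|y\|\le6\}\times[0,1])$. All small affine perturbations of $f$ qualify. We minimize $\int_0^1y_1(t)\dif t$ subject to $F(y(t),t)\le0$.

The set $\{F(\cdot,t)\le0\}$ is compact, contains $4e_1$, and lies in $\{\|y\|<1\}\cup\{y_1>2\}$. By measurable selection, global optimal solutions $\bar y$ exist and minimize $y_1$ at almost every time. They satisfy $F=0$, so they are also optimal for the corresponding equality constraint.

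At $(0,\frac12)$ we have $\nabla_y^2f=30I$ and $\partial_tf=-15$. Hence there are $\eta,\eta'\in(0,\frac12)$, independent of $F$, such that for $|t-\frac12|\le\eta'$,
$$I\preceq\nabla_y^2F\preceq40I\ \text{ and }\ -20\le\partial_tF\le-1\quad\text{if }\|y\|\le\eta,\qquad F>0\quad\text{if }\eta\le\|y\|\le1.$$
The function $\mu(t)=\min_{\|y\|\le\eta}F(y,t)$ therefore vanishes at some $t_0$ with $|t_0-\frac12|<\eta'/2$. For $0<t-t_0<\eta'/2$, we have $-20(t-t_0)\le\mu(t)<0$, and the minimum is attained at a critical point $y^*$. At almost all such times $\|\bar y(t)\|<\eta$ and $\frac12\|\bar y(t)-y^*\|^2\le-\mu(t)$. It follows that
\begin{equation}\label{foldest}
\|\nabla_yF(\bar y(t),t)\|\le C(t-t_0)^{1/2}.
\end{equation}
A multiplier satisfies $e_1+\lambda\nabla_yF=0$. Hence $|\lambda(t)|\ge c(t-t_0)^{-1/2}$ on this interval, and $\lambda\notin L^2$.
\end{example}

Consequently, no condition that guarantees bounded multipliers at optimal solutions is generic. This applies to AKKT-regularity, by \cite[Theorem 3.1]{Source}. We therefore introduce a graded version, modeled on the characterization in \cite[Theorem 3.2]{Source}. Only Lipschitzian objectives are tested, so that any singularity of the multiplier is due to the constraints.

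\begin{definition}
Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A feasible solution $\bar x$ of $(\mathrm{CTP}_\xi)$ is \emph{$\Phi$-regular} if, for every Lipschitzian objective for which $\bar x$ is a pw-AKKT solution, it has a multiplier with $\int_0^T\Phi(\|\lambda(t)\|)\dif t<\infty$. For $\Phi(\tau)=\tau^s$, $s>0$, we say \emph{$L^s$-regular}.
\end{definition}

To treat all feasible solutions at once, we use the condition number
$$\kappa_R(\xi,t):=\sup\Big\{\frac1{\sigma(\nabla_xH_S^\xi(x,t))}:\ \|x\|\le R,\ S\ne\emptyset,\ S\supset\{1,\dots,p\},\ H^\xi_S(x,t)=0\Big\},$$
where $1/0=\infty$ and $\sup\emptyset=0$. It is measurable in $(\xi,t)$ by the projection theorem. The next lemma estimates its distribution.

\begin{lemma}\label{Tail}
Assume (H2) and (H3). For every $R\ge1$ there is $C$ such that
$$\big|\{\xi:\|\xi\|\le R,\ \kappa_R(\xi,t)>\tau\}\big|\le C\tau^{-\beta}\qquad\text{for all }\tau\ge1,\ t\in[0,T].$$
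\end{lemma}
\begin{proof}
It suffices to treat one set $S$, with $q\ge\max\{p,1\}$ elements. Only the rows of $H$, $A$ and $b$ indexed by $S$ are involved, so we omit $S$ and $t$. If $q>n$, then for each $A$ the range of the $C^1$ map $x\mapsto-H(x)-Ax$ is null in $\R^q$. Thus $H^\xi$ has no zero for almost every $\xi$.

Let $q\le n$, $\varepsilon=1/\tau$ and $\delta=\varepsilon^{1/\alpha}$. Choose a $\delta$-net of the ball $\{\|x\|\le R\}$ with at most $C\delta^{-n}$ points. Suppose that a point $x$ of this ball satisfies $H^\xi(x)=0$ and $\sigma(\nabla H^\xi(x))<\varepsilon$. Let $z$ be a point of the net with $\|x-z\|\le\delta$, and put $D=\nabla H(z)+A$. By (H3),
\begin{equation}\label{two}
\sigma(D)\le C\varepsilon,\qquad\|b+H(z)+Az+D(x-z)\|\le C\delta\varepsilon.
\end{equation}
We estimate the measure of these pairs $(A,b)$ for a fixed $z$. Let $\lambda$ be a unit vector, depending only on $D$, with $\|D^\top\lambda\|=\sigma(D)$.

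Some coordinate of $\lambda$ has modulus at least $q^{-1/2}$. The corresponding row of $D$ is then within $C\varepsilon$ of the span of the other $q-1$ rows. Since $D$ is bounded, Fubini's theorem confines $A$ to a set of measure at most $C\varepsilon^{n-q+1}$.

Fix such an $A$. By \eqref{two}, the vector $b+H(z)+Az$ has norm at most $C\delta$, and its component along $\lambda$ has modulus at most $C\delta\varepsilon$. This confines $b$ to a set of measure at most $C\delta^q\varepsilon$. Summing over the net, and using $n-q\le d$, we obtain the bound
$$C\delta^{-n}\,\varepsilon^{n-q+1}\,\delta^q\varepsilon=C\varepsilon^{2-(n-q)(1-\alpha)/\alpha}\le C\varepsilon^\beta.$$
All constants are independent of $t$.
\end{proof}

We can now prove that $\Phi$-regularity is generic. In part (a), the exceptional set depends neither on the objective nor on the feasible solution.

\begin{theorem}\label{Main}
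Assume (H2), (H3) and $\beta>0$, that is, $\alpha>d/(d+2)$.
\begin{itemize}
\item[(a)] Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with
\begin{equation}\label{Dini}
\int_1^\infty\Phi(\tau)\,\tau^{-1-\beta}\dif\tau<\infty.
\end{equation}
Then, for almost every $\xi$, all feasible solutions of $(\mathrm{CTP}_\xi)$ are $\Phi$-regular, and their multipliers are unique. In particular, for almost every $\xi$ they are $L^s$-regular for all $s\in(0,\beta)$.
\item[(b)] Suppose that $\alpha>d/(d+1)$, and fix any objective satisfying (H1). Then, for almost every $\xi$, every pw-AKKT solution of $(\mathrm{CTP}_\xi)$ has a multiplier in $L^1$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R$ be a positive integer. By Lemma \ref{Tail}, for every $t$ the function $\kappa_R(\cdot,t)$ is finite almost everywhere on $\{\|\xi\|\le R\}$, and
$$\int_{\|\xi\|\le R}\Phi(R\kappa_R(\xi,t))\dif\xi\le C\Phi(R)+C\sum_{i\ge0}\Phi(2^{i+1}R)\,2^{-i\beta}.$$
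The right-hand side does not depend on $t$. It is finite by \eqref{Dini} and the monotonicity of $\Phi$. By Tonelli's theorem, almost every $\xi$ has the following property: for all integers $R\ge\|\xi\|$, the function $\kappa_R(\xi,\cdot)$ is finite a.e.\ and $\Phi(R\kappa_R(\xi,\cdot))$ is integrable.

Fix such a $\xi$, a Lipschitzian objective and a pw-AKKT solution $\bar x$. Take $R$ larger than $\|\xi\|$ and the $L^\infty$ norms of $\bar x$ and $\nabla_x\phi(\bar x,\cdot)$. Lemma \ref{LICQ} gives a unique multiplier, with $\|\lambda(t)\|\le R\kappa_R(\xi,t)$. This proves $\Phi$-regularity. For the last assertion of (a), use a sequence of exponents increasing to $\beta$.

In (b) we have $\beta>1$, so $\int_{\|\xi\|\le R}\kappa_R(\xi,t)\dif\xi$ is bounded in $t$. Hence $k_R\,\kappa_R(\xi,\cdot)$ is integrable for almost every $\xi$ and all integers $R\ge\|\xi\|$. Lemma \ref{LICQ} applies as before.
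\end{proof}

\begin{remark}
The theorem applies to local optimal solutions, which are pw-AKKT solutions \cite{MMO,Source}. By \cite[Theorem 4.1]{MMO}, it also applies to feasible almost everywhere limits of $L^\infty$-bounded iterates of the augmented Lagrangian method of that paper, when the residuals of the subproblems tend weakly to zero in $L^1$.
\end{remark}

\begin{remark}
The linear part of the perturbation cannot be dropped. Take $T=n=1$, $\phi=x$ and $h=x^{2i+1}+\frac12-t+b$ with $|b|<\frac12$. The multiplier of the only feasible solution is a nonzero multiple of $|t-\frac12-b|^{-2i/(2i+1)}$. It does not belong to $L^s$ for $s\ge1+1/(2i)$.
\end{remark}

\section{Sharpness of the integrability criterion}\label{Sharp}

In this section we show that \eqref{Dini} is necessary, for all $n$, $p$, $m$ and $\alpha$. After rescaling time, we may take $T=1$. Put $N=d+1$ and, for $\tau\ge2$,
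$$\Theta(\tau):=\begin{cases}\tau^{-\beta}&\text{if }\beta>0,\\ 1/\log\tau&\text{if }\beta=0,\\ 1&\text{if }\beta<0.\end{cases}$$
The main step is the construction of a single constraint whose feasible set has small components at every scale, whichever small affine function is added to it.

\begin{lemma}\label{Constr}
Let $0<\alpha<1$. There exist $c>0$ and a continuous function $f:\R^N\times[0,1]\to\R$ satisfying (H2) and (H3) with the following property. Let $(a,b)\in\R^N\times\R$ be sufficiently small, let $F=f+a\cdot y+b$, and let $Y(t)$ be the set of local minimizers of $y_1$ on $\{F(\cdot,t)\le0\}$ that lie in $[-6,6]^N$. Then:
\begin{itemize}
\item[(i)] $Y(t)\ne\emptyset$ for every $t$;
\item[(ii)] for each $\tau\ge2$, there is a set of times of measure at least $c\,\Theta(\tau)$ at which some $y\in Y(t)$ satisfies $\|\nabla_yF(y,t)\|<1/\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
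\emph{Step 1: wells at every scale.} Choose an integer $M\ge2$ with
$$\frac{\pi^2N}{4}\sum_{i\ge1}M^{-i(1-\alpha)}\le\frac12,$$
and put $\delta_j=M^{-j}$. Suppose that functions $w_j$ on $\R^N$ and their first two derivatives are uniformly bounded. Then $\sum_{j\ge0}\delta_j^{1+\alpha}w_j(y/\delta_j)$ is bounded and has a bounded $\alpha$-H\"older gradient, because
$$\sum_{j\ge0}\min\{\delta_j^\alpha,\ \delta_j^{\alpha-1}\rho\}\le C\rho^\alpha\qquad(\rho>0).$$
This applies to
$$W(y)=\sum_{j\ge0}\delta_j^{1+\alpha}\sum_{i=1}^N\sin^2(\pi y_i/\delta_j).$$
Let $z\in\delta_k\Z^N$, and let $y$ lie on the boundary of the cube $Q_k(z)=z+[-\delta_k/2,\delta_k/2]^N$. The terms with $j\ge k$ are nonnegative and vanish at $z$ together with their gradients. The term $j=k$ is at least $\delta_k^{1+\alpha}$ at $y$. A term with $j<k$ differs at $y$ from its linearization at $z$ by at most $\pi^2\delta_j^{\alpha-1}N\delta_k^2/4$. By the choice of $M$,
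\begin{equation}\label{well}
W(y)-W(z)-\nabla W(z)\cdot(y-z)\ge\tfrac12\delta_k^{1+\alpha}.
\end{equation}

\emph{Step 2: definition of $f$.} Regard $[0,1]$ as a probability space. It carries a sequence of continuous independent functions, each uniformly distributed on $[-1,1]$. Indeed, Hilbert's curve $(\omega_1,\omega_2):[0,1]\to[0,1]^2$ preserves measure, and one can take $2\,\omega_1\circ\omega_2^{\circ i}-1$, $i\ge0$, where $\omega_2^{\circ i}$ is the $i$th iterate.

Use distinct members of this sequence as the $N+1$ coefficients of affine functions $\ell_*(\cdot,t)$ and $\ell_{j,\nu}(\cdot,t)$ on $\R^N$, for $j\ge0$ and $\nu\in\Z^N$. Take $\chi\in C_c^\infty((-1,1)^N)$ equal to $1$ near $[-\frac12,\frac12]^N$, and put
$$V(y,t)=\sum_{j\ge0}\delta_j^{1+\alpha}\sum_{\nu\in\Z^N}\chi(y/\delta_j-\nu)\,\ell_{j,\nu}(y/\delta_j-\nu,t).$$
By Step 1, $V$ and $\nabla_yV$ are bounded, and $\nabla_yV$ is $\alpha$-H\"older in $y$ with a constant $K_V$ independent of $t$. Put $\Lambda=4N(1+K_V)$. Let $K_0$ bound the value and the gradient of $\Lambda W+V+a\cdot y+b$ on $[-1,1]^N$, for all $t$ and all $\|a\|,|b|\le1$. Put $K=(N+1)(K_0+1)$ and
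$$f(y,t)=\chi(y/2)\big(\Lambda W(y)+V(y,t)+K\ell_*(y,t)\big)+\big(1-\chi(y/2)\big)\big(\|y-4e_1\|^2-1\big).$$
This function is continuous and satisfies (H2) and (H3).

On the ball $\|y-4e_1\|\le2$ we have $\chi(y/2)=0$. For small $(a,b)$, the function $F$ is negative at the center of this ball and positive on its boundary. Minimizing $y_1$ over the part of the ball where $F\le0$ gives (i). From now on we work in $[-1,1]^N$, near which $\chi(y/2)=1$.

\emph{Step 3: small components.} For $k\ge1$ and $z\in Z_k:=\delta_k\Z^N\cap[0,1)^N$, let
$$E_{k,z}=\big\{t:\ (F(z,t),\nabla_yF(z,t))\in B_k\big\},\qquad B_k=[-\delta_k^{1+\alpha},0]\times[-\delta_k^\alpha,\delta_k^\alpha]^N.$$
If $t\in E_{k,z}$ and $y\in\partial Q_k(z)$, then \eqref{well} gives
$$F(y,t)\ge\big(-1-\tfrac N2+\tfrac\Lambda2-NK_V\big)\delta_k^{1+\alpha}>0.$$
Hence $Q_k(z)\cap\{F(\cdot,t)\le0\}$ is a compact subset of the interior of $Q_k(z)$, and it contains $z$. A minimizer $y$ of $y_1$ on this set belongs to $Y(t)$. By (H3), it satisfies
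\begin{equation}\label{smallgrad}
\|\nabla_yF(y,t)\|\le C_1\delta_k^\alpha,
\end{equation}
where $C_1$ is independent of $k$, $t$, $a$ and $b$.

\emph{Step 4: frequency of the small components.} Put $\gamma=1+(N+1)\alpha$. Then $|B_k|=2^N\delta_k^\gamma$ and, by \eqref{beta}, $\gamma-N=\alpha\beta$.

Fix all coefficients except those of $\ell_*$. The pair $(F(z),\nabla_yF(z))$ is an affine function of the remaining $N+1$ coefficients, with determinant $K^{N+1}$. By the choice of $K$, the preimage of $B_k$ lies in $[-1,1]^{N+1}$. Therefore
\begin{equation}\label{first}
|E_{k,z}|=c_0\delta_k^\gamma,\qquad c_0=2^N(2K)^{-N-1}.
\end{equation}

Now let $z'\in Z_k\setminus\{z\}$ and $\rho=\|z-z'\|_\infty$. Choose $j\ge1$ with $\delta_j\le\rho/2<\delta_{j-1}$, and $\nu\in\Z^N$ with $\|z'/\delta_j-\nu\|_\infty\le\frac12$. The cutoff $\chi(y/\delta_j-\nu)$ vanishes near $z$ and equals $1$ near $z'$. Fix all coefficients except those of $\ell_{j,\nu}$. This decides whether $E_{k,z}$ occurs, while $(F(z'),\nabla_yF(z'))$ is an affine function of the remaining coefficients with determinant $\delta_j^\gamma$. Hence
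\begin{equation}\label{second}
|E_{k,z}\cap E_{k,z'}|\le|E_{k,z}|\,(\delta_k/\delta_j)^\gamma\le|E_{k,z}|\,(2M\delta_k/\rho)^\gamma.
\end{equation}

Let $X_k(t)$ be the number of $z\in Z_k$ with $t\in E_{k,z}$. The set $Z_k$ has $\delta_k^{-N}$ points, and at most $Ci^{N-1}$ of them satisfy $\|z-z'\|_\infty=i\delta_k$ for a given $z$. Thus \eqref{first} and \eqref{second} yield
$$\int_0^1X_k\dif t=c_0\delta_k^{\alpha\beta},\qquad\int_0^1X_k^2\dif t\le C\delta_k^{\alpha\beta}\sum_{i=1}^{M^k}i^{-1-\alpha\beta}.$$
By the Cauchy-Schwarz inequality,
$$|\{X_k>0\}|\ge\frac{\big(\int_0^1 X_k\dif t\big)^2}{\int_0^1 X_k^2\dif t}\ge\begin{cases}c\,\delta_k^{\alpha\beta}&\text{if }\beta>0,\\ c/k&\text{if }\beta=0,\\ c&\text{if }\beta<0.\end{cases}$$
Given $\tau\ge2$, take the least $k\ge1$ with $C_1\delta_k^\alpha<1/\tau$. Then $\delta_k^\alpha\ge c/\tau$ and $k\le C\log\tau$. Together with \eqref{smallgrad}, this proves (ii).
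\end{proof}

The next theorem turns this construction into pw-AKKT solutions with large multipliers. The objective is linear and does not depend on the perturbation.

\begin{theorem}\label{Lower}
Let $n,p,m$ and $\alpha\in(0,1]$ be given, and let $\phi(x,t)=x_1$. There exist $c>0$ and a continuous map $H$ satisfying (H2) and (H3) such that, for every sufficiently small $\xi$, the problem $(\mathrm{CTP}_\xi)$ has a pw-AKKT solution all of whose multipliers satisfy
\begin{equation}\label{lowertail}
|\{t:\|\lambda(t)\|>\tau\}|\ge c\,\Theta(\tau)\qquad\text{for all }\tau\ge2.
\end{equation}
If $\beta<0$, this solution has no multiplier. If $\alpha=1$, then $H$ can be chosen polynomial and the solution globally optimal.
\end{theorem}
\begin{proof}
Take $f$ from Lemma \ref{Constr} if $\alpha<1$, and from Example \ref{Fold} if $\alpha=1$. Write $x=(y,y')\in\R^N\times\R^{n-N}$, where $n-N=\max\{p,1\}-1$, and define
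$$H_1=f(y,t),\qquad H_i=y'_{i-1}\quad(2\le i\le p),\qquad H_i=-1\quad(i>\max\{p,1\}).$$
For small $\xi$, the perturbed constraints of the second group determine $y'$ as an affine function of $y$. Substitution turns $H_1^\xi$ into $F=f+a\cdot y+b$, where $(a,b)\to0$ as $\xi\to0$. The constraints of the third group are inactive when $y\in[-6,6]^N$.

A local minimizer of $y_1$ on $\{F\le0\}$ satisfies $F=0$. If it lies in $[-6,6]^N$, it therefore lifts to a local minimizer of $x_1$ on $\Omega_\xi(t)$, whether the first constraint is an equality or an inequality.

If $\alpha=1$, let $\bar y$ be a global optimal solution from Example \ref{Fold}. Its lift is globally optimal as well.

If $\alpha<1$, the graph of $Y$ is a Borel set. Indeed, for each $i$, the pairs $(t,y)$ that admit a strictly better feasible point at distance less than $1/i$ form the projection of a $\sigma$-compact set. By the projection theorem, $\operatorname{dist}(y,Y(t))$ is measurable in $t$. We can therefore select measurably a minimizer $\bar y(t)$ of $\|\nabla_yF(\cdot,t)\|$ on the nonempty compact set $\overline{Y(t)}$.

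In both cases the lift $\bar x$ of $\bar y$ is a pw-AKKT solution, by Lemma \ref{Limits}. By \eqref{foldest} or Lemma \ref{Constr}(ii),
$$|\{t:\|\nabla_yF(\bar y(t),t)\|<1/\tau\}|\ge c\,\Theta(\tau).$$
Let $\lambda$ be a multiplier of $\bar x$. Restricting the Lagrangian to the affine subspace parametrized by $y$ gives $e_1+\lambda_1(t)\nabla_yF(\bar y(t),t)=0$. This proves \eqref{lowertail}. If $\beta<0$, no finite measurable function satisfies \eqref{lowertail}, since the left-hand side tends to zero as $\tau\to\infty$.
\end{proof}

Combining the two theorems answers the question of the Introduction. For fixed $n,p,m,\alpha$, call a property \emph{generic} if, for every $H$ satisfying (H2) and (H3) and almost every $\xi$, it holds at all feasible solutions of $(\mathrm{CTP}_\xi)$.

\begin{corollary}\label{Iff}
If $\beta>0$, then $\Phi$-regularity is generic if and only if \eqref{Dini} holds. For every $\alpha\in(0,1]$ and $s>0$, $L^s$-regularity is generic if and only if
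$$s<2-d\,\frac{1-\alpha}{\alpha}.$$
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{Main}. Let $\beta>0$. The nonempty superlevel sets of $\Phi$ are half-lines, so \eqref{lowertail} and the layer-cake formula give
$$\int_0^1\Phi(\|\lambda(t)\|)\dif t\ge c\beta\int_2^\infty\Phi(\tau)\tau^{-1-\beta}\dif\tau.$$
This proves necessity. If $\beta\le0$, then \eqref{lowertail} and Chebyshev's inequality exclude $\lambda\in L^s$ for every $s>0$.
\end{proof}

\begin{remark}
For Lipschitz gradients, $\|\lambda\|^2/\log^2(e+\|\lambda\|)$ is generically integrable, whereas $\|\lambda\|^2/\log(e+\|\lambda\|)$ is not. By Example \ref{Fold}, this is improved neither by smoother data nor by allowing all small $C^2$ perturbations in $(x,t)$.
\end{remark}

\section{Multipliers of local optimal solutions}\label{Opt}

The solutions constructed for $\alpha<1$ use arbitrarily small components of $\Omega_\xi(t)$. A local optimal solution, in contrast, is optimal within a radius that does not depend on $t$. For inequality constraints and a linear objective, this difference restores the exponent $2$ without (H3).

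\begin{theorem}\label{OptThm}
Let $p=0$, assume (H2), and let $\phi(x,t)=e(t)\cdot x$ with $e\in L^\infty([0,T];\R^n)$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\int_1^\infty\Phi(\tau)\tau^{-3}\dif\tau<\infty$. Then, for almost every $\xi$, every local optimal solution of $(\mathrm{CTP}_\xi)$ has a multiplier $v$ with $\int_0^T\Phi(\|v(t)\|)\dif t<\infty$.
\end{theorem}
\begin{proof}
Let $R$ be a positive integer. Call $x\in\Omega_\xi(t)$ an \emph{$R$-minimizer} if $\|x\|\le R$ and $x$ minimizes $\phi(\cdot,t)$ among the points of $\Omega_\xi(t)$ at distance less than $1/R$ from it. If $\bar x$ is a local optimal solution and $R$ is large, then $\bar x(t)$ is an $R$-minimizer for almost every $t$. Otherwise, a measurable selection of better points would contradict optimality.

Let $\mu_R(\xi,t)$ be the supremum, over all $R$-minimizers, of the least norm of a KKT multiplier of the problem at time $t$. This least norm is $\infty$ if there is no multiplier, and $\sup\emptyset=0$. Being an $R$-minimizer, and having no multiplier of norm at most $\tau$, can both be expressed by countably many inequalities for minima of Carath\'eodory functions over compact sets. Hence $\mu_R$ is measurable, by the projection theorem. We claim that
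\begin{equation}\label{opttail}
|\{\xi:\|\xi\|\le R,\ \mu_R(\xi,t)>\tau\}|\le C\tau^{-2}\qquad(\tau\ge1),
\end{equation}
with $C$ independent of $t$. Given this, the argument of Theorem \ref{Main} shows that, for almost every $\xi$ and all large $R$, the function $\mu_R(\xi,\cdot)$ is finite a.e.\ and $\Phi(\mu_R(\xi,\cdot))$ is integrable. A measurable selection of multipliers of least norm then finishes the proof.

To prove \eqref{opttail}, fix $t$. We may assume that $e=e(t)\ne0$ and, after a rotation, that $e=\|e\|e_1$. Write $x=(s,x')\in\R\times\R^{n-1}$. The perturbations that add the same function $as+b$ to every constraint form a plane in $\Xi$. By Fubini's theorem, it suffices to bound the measure of the relevant pairs $(a,b)$ on each translate of this plane. So let the constraints be $\tilde g_j(x)+as+b\le0$, with fixed $C^1$ functions $\tilde g_j$.

Cover $\{\|x'\|\le R\}$ by the interiors of finitely many closed balls $B$ of radius $1/(4R)$. Their number depends only on $n$ and $R$. For each of them, the function
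$$G(s)=\min_{x'\in B}\max_j\tilde g_j(s,x')$$
is locally Lipschitz. (If $n=1$, the minimum is omitted.) Let $\hat x=(\hat s,\hat x')$ be an $R$-minimizer with $\hat x'$ in the interior of $B$. By optimality, $G(s)+as+b>0$ for $s$ slightly smaller than $\hat s$. Since $\hat x$ is feasible, continuity gives
\begin{equation}\label{touch}
G(\hat s)=\max_j\tilde g_j(\hat x)=-a\hat s-b.
\end{equation}

Suppose that $G$ is differentiable at $\hat s$ and that $\theta:=-G'(\hat s)-a\ne0$. Then $\theta>0$. The function $\max_j\,[\tilde g_j(x)-G(s)]$ is nonnegative near $\hat x$ and vanishes at $\hat x$. By Gordan's theorem, there are weights $w_j\ge0$ with sum $1$, supported on the active constraints, such that $\sum_jw_j\nabla\tilde g_j(\hat x)=G'(\hat s)e_1$. Equivalently,
$$\sum_jw_j\big(\nabla\tilde g_j(\hat x)+ae_1\big)=-\theta e_1.$$
Thus $\|e\|w/\theta$ is a multiplier of norm at most $\|e\|/\theta$.

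Put $\varepsilon=\|e\|/\tau$. If $\mu_R>\tau$, it follows from \eqref{touch} that, for one of the balls $B$,
$$(a,b)=\Psi(a,s):=(a,-G(s)-as),$$
where $|s|\le R$ and either $G'(s)$ does not exist or $|G'(s)+a|\le\varepsilon$. The map $\Psi$ is locally Lipschitz, so the first alternative contributes a null set. Its Jacobian has modulus $|G'(s)+a|$. By the area formula, the second alternative contributes measure at most
$$\int_{-R}^R\int_{-\varepsilon}^{\varepsilon}|\theta|\dif\theta\dif s=2R\varepsilon^2.$$
This proves \eqref{opttail}.
\end{proof}

\begin{remark}
By Example \ref{Fold}, the condition on $\Phi$ cannot be weakened. Moreover, Theorem \ref{OptThm} applies to the problem of Theorem \ref{Lower} when $p=0$. That problem has global optimal solutions, because its sets $\Omega_\xi(t)$ are nonempty, closed and uniformly bounded. Take $n\ge2$ and $\alpha<(n-1)/(n+1)$. Then, for almost every small perturbation, all local optimal solutions have multipliers in $L^s$ for every $s<2$, while some pw-AKKT solution has no multiplier at all. The gap between optimal and pw-AKKT solutions illustrated in \cite[Example 3.1]{Source} can thus persist under generic perturbation.
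\end{remark}

\section{Conclusion}

AKKT-regularity is not generic, and Corollary \ref{Iff} identifies the part of it that is. For constraints with $\alpha$-H\"older gradients, pw-AKKT solutions generically have multipliers when $\alpha>d/(d+2)$, and integrable multipliers exactly when $\alpha>d/(d+1)$. Square integrability is never generic.

Two cases are not settled here. At $\alpha=d/(d+2)$ we have excluded every $L^s$ bound, but have not decided whether measurable multipliers exist generically. We also do not know whether Theorem \ref{OptThm} extends to equality constraints or to nonlinear objectives.

\end{document}
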